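# Lower bounds for weighted independent even factors beyond odd-cycle-symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Takazawa's algorithm finds a maximum-weight independent even factor when every odd cycle has a reverse cycle of the same weight. We study how far this assumption can be relaxed.

Suppose that it is imposed only on the odd cycles shorter than an odd integer $g\ge3$. We show that the standard linear program then has worst-case integrality gap exactly $g/(g-1)$, so the optimal value can be approximated with ratio $1-1/g$. Our main result is that this is almost best possible for large $g$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial algorithm achieves the ratio $1-1/(g+\kappa\log g)$, where $\kappa$ is an absolute constant. This holds even with free matroids and with no odd cycle shorter than $g$.

We also show that exact optimization tolerates no exception. Fix any weighted digraph violating the assumption, and add a sufficiently large constant to its weights. On $k$ disjoint copies of it, the problem requires $2^{k-o(k)}$ independence tests, and it is NP-hard for partition matroids.

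**Keywords:** Independent even factor, Inapproximability, Integrality gap, Oracle complexity, Valuated matroid

**Mathematics Subject Classification:** 90C27, 68Q17, 05C70, 52B40

## 1 Introduction

Independent path-matchings [4] and independent even factors (see [3]) were devised by Cunningham and Geelen to treat nonbipartite matching and matroid intersection in one framework. An even factor of a digraph consists of vertex-disjoint paths and even cycles. It is independent if its tails are independent in one given matroid and its heads in another. The *weighted independent even factor problem* (WIEFP) asks for such a factor of maximum weight, and its special case with free matroids is the WEFP.

Cunningham and Geelen showed that these problems are NP-hard. The positive theory assumes *odd-cycle-symmetry*: each odd cycle can be reversed without changing its weight. Under this assumption, Király and Makai [12] proved a dual integrality theorem. Pap's combinatorial algorithm [16] was extended to weights by Takazawa [19] and to matroids by Iwata and Takazawa [11]. Finally, Takazawa [20] solved the WIEFP on $n$ vertices with $O(n^4)$ independence tests and $O(n^5)$ further time, and proved primal and dual integrality for its linear program.

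Less is known outside this class. Kobayashi and Takazawa [13] proved that odd-cycle-symmetry is necessary for even factors to induce an M-concave function. This is a structural statement and gives no complexity bound by itself. Hörsch et al. [10] proved that covering the vertices by disjoint even cycles is NP-hard in subcubic digraphs. Manthey [14] proved APX-hardness for maximum-weight directed cycle covers with restricted lengths, including even lengths. On the positive side, one can ignore parity and then delete a lightest edge from each odd cycle, following Fisher, Nemhauser and Wolsey [8]. If all odd cycles have length at least $g$, this loses at most a $1/g$ fraction of the weight. We know of no earlier lower bound that matches this loss asymptotically.

This paper gives two lower bounds. The first (Theorem 4) says that no polynomial algorithm reduces the loss to $1/(g+\kappa\log g)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Assuming only $\mathrm P\ne\mathrm{NP}$, it excludes the loss $(1-\varepsilon)/g$ for every $\varepsilon>0$ and all sufficiently large $g$. Our reduction synchronizes the occurrences of a variable by one alternating cycle, as in [10]. The new difficulty is that a nearly optimal even factor may contain linearly many paths, so a variable may change its value many times along this cycle. We combine the familiar sampling of repeated tests (see [21]) with a random ordering of the occurrences, and show that these changes cost more than they gain.

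The second lower bound (Theorem 5) is a converse of the algorithmic result of [20]. Consider a class of rationally weighted digraphs closed under disjoint union and under adding a positive integer to all weights. The WIEFP on this class is solvable with polynomially many independence tests if and only if all its members are odd-cycle-symmetric. The proof extracts a gadget from the theorem of [13] and uses it to express the intersection of three matroids. It ends with the hidden-base argument of Doron-Arad, Kulik and Shachnai [5] (see also [2]).

To complement Theorem 4, we show that the linear program of [20] estimates the optimal value with loss at most $1/g$ even when short odd cycles exist, provided that they are symmetric (Theorem 6). This part adapts known methods: generic determinants [4], factors that keep some odd cycles (compare Pap [17]), and the tight-constraint proof of the Cunningham–Marsh theorem (see [18]).

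Section 2 defines the problem and states the lower bounds. Section 3 presents the linear program and two facts on valuated matroids. Sections 4, 5 and 6 prove Theorems 4, 5 and 6, respectively.

## 2 Definitions

### 2.1 Basic notations

A digraph $G=(V,E)$ has no loops or parallel edges, but it may contain both $e=uv$ and its reverse $\bar e=vu$. Paths and cycles are directed and are identified with their edge sets. The reverse of a cycle $C$ is $\bar C$.

For $M\subseteq E$, the sets of tails and heads of $M$ are $\partial^+M$ and $\partial^-M$. For $U\subseteq V$, the sets of edges having their tail, their head, and both ends in $U$ are $\delta^+U$, $\delta^-U$ and $E[U]$, respectively. For a vector $x$, we write $x(S)$ for the sum of its entries over $S$.

The matroids $\mathbf M^\pm=(V,\mathcal I^\pm)$ have rank functions $\rho^\pm$ and are given by independence oracles. A partition matroid may have arbitrary nonnegative integer capacities.

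### 2.2 Problem definition and results

**Definition 1 (Factors).** A *factor* is a set $M\subseteq E$ with at most one edge leaving and at most one edge entering each vertex. It is *even* if it contains no odd cycle, and *independent* if $\partial^+M\in\mathcal I^+$ and $\partial^-M\in\mathcal I^-$.

**Problem 2 (WIEFP).** Given $G$, $c\in\mathbf Q_+^E$ and $\mathbf M^\pm$, maximize $c(M)$ over the independent even factors $M$.

Let OPT denote the optimal value. An algorithm has *ratio* $\alpha$ if it returns a number between $\alpha\,\mathrm{OPT}$ and OPT. A randomized algorithm must succeed with probability at least $2/3$. Lower bounds for this task also apply to algorithms that return a factor.

**Definition 3 (Symmetry).** An odd cycle $C$ is *symmetric* if $\bar C\subseteq E$ and $c(\bar C)=c(C)$. The pair $(G,c)$ is *odd-cycle-symmetric* if all its odd cycles are symmetric. For odd $g\ge3$, it is *$g$-symmetric* if all its odd cycles with fewer than $g$ edges are symmetric.

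If $G$ has no odd cycle shorter than $g$, the ratio $1-1/g$ is easy to obtain: find a maximum-weight independent factor by weighted matroid intersection, and delete a lightest edge from each odd cycle.

**Theorem 4.** *Let $g\ge3$ be odd, and consider the WEFP in digraphs with no odd cycle shorter than $g$ and with all in- and out-degrees at most two.*

*(i) There is an absolute constant $\kappa$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial algorithm has ratio*
$$1-\frac1{g+\kappa\log g},$$
*even if all weights belong to $\{1,80\}$.*

*(ii) For every $\varepsilon\in(0,1)$ there is $g_0$ such that achieving the ratio $1-(1-\varepsilon)/g$ is NP-hard whenever $g\ge g_0$.*

The theorem is asymptotically sharp as $g$ grows. It does not determine the best ratio for a particular small $g$.

**Theorem 5.** *Let $(H,w)$ be a fixed digraph with nonnegative rational weights that is not odd-cycle-symmetric, and let $K$ be a sufficiently large fixed integer. Let $(G_k,c_k)$ consist of $k$ disjoint copies of $H$, with weight $w(e)+K$ on each copy of an edge $e$.*

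*(i) Every algorithm, even a randomized one, that computes OPT on $(G_k,c_k)$ for all $\mathbf M^\pm$ makes $2^{k-O(\sqrt k\log k)}$ independence tests in the worst case.*

*(ii) The WIEFP on the weighted digraphs $(G_k,c_k)$ is NP-hard for partition matroids.*

If $w$ is constant, adding $K$ only rescales it. Hence Theorem 5 also covers the unweighted problem.

## 3 Preliminaries for the proofs

### 3.1 Linear programming formulation

Let $\mathcal U$ be the family of subsets of $V$ of odd size at least three. The linear program of [20] is
$$
\begin{aligned}
(\mathrm P)\quad\text{maximize}\quad& c\cdot x\\
\text{subject to}\quad& x(\delta^+U)\le\rho^+(U),\quad x(\delta^-U)\le\rho^-(U)&&(U\subseteq V),\\
&x(E[U])\le|U|-1&&(U\in\mathcal U),\\
&x\ge0.
\end{aligned}
$$
Its value, denoted by LP, is computable in polynomial time by the ellipsoid method. Indeed, the first constraints are separated by submodular function minimization. The odd-set constraints are the blossom inequalities for the undirected vector $(x(uv)+x(vu))/2$, and are separated by the Padberg–Rao method (see [18]).

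**Theorem 6.** *If $(G,c)$ is $g$-symmetric, then $(1-1/g)\,\mathrm{LP}\le\mathrm{OPT}\le\mathrm{LP}$. For every odd $g\ge3$, the first inequality is tight for an instance with unit weights and partition matroids.*

Thus returning $(1-1/g)\,\mathrm{LP}$ achieves the ratio $1-1/g$ on all $g$-symmetric instances.

### 3.2 Valuated matroids from factors

A *valuated matroid* is a function $\omega\not\equiv-\infty$, defined on the subsets of a fixed size of a finite set and taking values in $\mathbf R\cup\{-\infty\}$, with the following property. For $B,B'$ of finite value and $b\in B\setminus B'$, some $b'\in B'\setminus B$ satisfies
$$\omega(B)+\omega(B')\le\omega(B-b+b')+\omega(B'+b-b').\tag{1}$$
The sets of finite value are the bases of a matroid, and so are the maximizers. Conversely, if the sets of finite value of a function are the bases of a matroid, it suffices to verify (1) when $|B\setminus B'|=2$. This is the local exchange theorem [15, Chapter 6].

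Let $V^+$ and $V^-$ be disjoint copies of $V$. For a factor $M$, put
$$B(M)=(V\setminus\partial^+M)^+\cup(\partial^-M)^-.$$
Call $M$ *admissible* if it contains no symmetric odd cycle. Define $\omega(B)$ as the maximum weight of an admissible factor with $B(M)=B$, and define $\omega_0(B)$ in the same way for even factors. An empty maximum is $-\infty$.

**Proposition 7.** *For every $c\in\mathbf R^E$, the function $\omega$ is a valuated matroid.*

*Proof.* For each pair of vertices take an indeterminate $\xi_{uv}=-\xi_{vu}$. Let $A_{uv}=\xi_{uv}t^{c(uv)}$ for $uv\in E$, and $A_{uv}=0$ otherwise, where $t$ is a formal variable allowed real exponents. The terms of $\det A[X,Y]$ correspond to the factors with $\partial^+M=X$ and $\partial^-M=Y$.

Two of these factors give the same monomial in $\xi$, up to sign, exactly when they differ by reversing cycles of length at least three. Reversing $C$ preserves the sign of the permutation and multiplies the monomial by $(-1)^{|C|}$. Hence the coefficient of the monomial of $M$ is, up to sign, a power of $t$ times
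$$\prod_C\bigl(t^{c(C)}+(-1)^{|C|}t^{c(\bar C)}\bigr).$$
Here $C$ ranges over the cycles of $M$ of length at least three, and the second term is absent if $\bar C\not\subseteq E$.

The coefficient vanishes exactly when $M$ is not admissible. Otherwise all factors with this monomial are admissible, and the degree of the coefficient is their maximum weight. Thus $\omega(B)$ is the degree in $t$ of the maximal minor of $(I\ A)$ on the columns $B$. Such degrees form a valuated matroid [6]. $\square$

Kobayashi and Takazawa proved that the maximum weight of an even factor with given out- and in-degrees is an M-concave function on a jump system if and only if $(G,c)$ is odd-cycle-symmetric. Complementing the coordinates in $V^+$ turns a valuated matroid into such an M-concave function. We use their theorem in the following form.

**Proposition 8 (Kobayashi and Takazawa [13]).** *If $\omega_0$ is a valuated matroid, then $(G,c)$ is odd-cycle-symmetric.*

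## 4 Reduction description

A *test* is a sequence of $r$ clauses with three literals each. It is satisfied when all its clauses are. A list of $k$ tests contains $3rk$ *occurrences* of variables. We first give the construction and then analyze it.

**Construction EF**

**Input.** A list of $k$ tests, a cyclic order of the occurrences of each variable, an odd integer $g\ge3$, and a positive integer $L$. The successor of an occurrence $o$ in its cyclic order is denoted by $o'$.

**Step 1.** For each occurrence $o$, create vertices $a_o^i,b_o^i$ for $i=0,1,2$, and six *ring edges* of weight $L$:
$$\text{state }0:\ \ a_o^0b_o^0,\ \ a_o^1b_o^1,\ \ a_o^2b_o^2;\qquad\quad\text{state }1:\ \ a_o^0b_o^1,\ \ a_o^1b_o^2,\ \ a_o^2b_{o'}^0.$$
Add the edge $b_{o'}^0a_o^0$, called the *return wire* of $o$.

**Step 2.** Each occurrence $o$ has two *sides* $o^1,o^2$. The entrance of $o^s$ is $a_o^s$. Its exit is $b_o^s$ if the literal at $o$ is positive, and $b_o^{3-s}$ if it is negative.

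**Step 3.** For each test, let $o_{i,j}$ be the $j$th occurrence in its $i$th clause. Arrange the sides in cyclic sequences, called *tracks*:
$$
\begin{aligned}
T_0&=(o_{1,1}^1,o_{1,2}^1,o_{1,3}^1),\\
T_i&=(o_{i,3}^2,o_{i,2}^2,o_{i,1}^2,\,o_{i+1,1}^1,o_{i+1,2}^1,o_{i+1,3}^1)\qquad(0<i<r),\\
T_r&=(o_{r,3}^2,o_{r,2}^2,o_{r,1}^2).
\end{aligned}
$$
Add an edge, called a *track wire*, from the exit of each side to the entrance of the next side on its track.

**Step 4.** In $T_0$ and $T_r$ of each test, subdivide the wire from the last side to the first into a *long wire* with $g-1$ edges. Give every edge of every wire weight one.

Exactly one wire starts at each $b$-vertex, and exactly one ends at each $a$-vertex. All in- and out-degrees are at most two. A factor has at most $9rk$ ring edges, so its weight is at most
$$W=k\bigl(9r(L+1)+2(g-2)\bigr).\tag{2}$$

Every cycle alternates between ring edges and wires. A ring edge and the following wire have $g$ edges together if the wire is long, and two otherwise. Hence *a cycle is odd exactly when it contains an odd number of long wires*. In particular, no odd cycle is shorter than $g$.

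### 4.1 Steps 1–2: occurrences as switches

We read the state of an occurrence as the value of its variable. In state $0$, the two *routes* of $o$ are $a_o^1\to b_o^1$ and $a_o^2\to b_o^2$. In state $1$, they are
$$a_o^1\to b_o^2\qquad\text{and}\qquad a_o^2\to b_{o'}^0\to a_o^0\to b_o^1.$$
They use only the ring edges of $o$ in that state and the return wire of $o$. By Step 2, if the literal is false, each route leads from the entrance of a side to the exit of the same side. If the literal is true, each route leads to the exit of the other side.

**Proposition 9.** *If one assignment satisfies all tests, then $\mathrm{OPT}=W$.*

*Proof.* Take all wires and, for each occurrence, the three ring edges whose state is the value of its variable. These edges form disjoint cycles of total weight $W$.

Fix a test and follow the cycle through the long wire of $T_0$. It stays on $T_0$ until the first true literal $o_{1,j}$, where it moves to $T_1$. It then passes $o_{1,j-1}^2,\dots,o_{1,1}^2$, whose literals are false, and reaches the next clause. Repeating this for each clause, it arrives at the long wire of $T_r$.

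This cycle uses only routes and track wires of the fixed test, so it contains exactly two long wires. Therefore every cycle of the factor contains zero or two long wires and is even. $\square$

### 4.2 Steps 3–4: the loss of an even factor

Let $M$ be any even factor, and let $9rk-d$ be its number of ring edges. Call an occurrence *damaged* if one of its $a$-vertices has no leaving edge in $M$ or one of its $b$-vertices has no entering edge in $M$. There are $d$ vertices of each kind, so at most $2d$ occurrences are damaged.

**Proposition 10.**

*(i) For an undamaged occurrence $o$, the three edges of $M$ leaving $a_o^0,a_o^1,a_o^2$ have the same state. If $o'$ is also undamaged, it has this state too.*

*(ii) Call a test violated if all its occurrences are undamaged and their states make one of its clauses false. If $s$ tests are violated, then*
$$W-c(M)\ge Ld+2s.\tag{3}$$

*Proof.* (i) The only edges entering $b_o^1$ are the state-$1$ edge from $a_o^0$ and the state-$0$ edge from $a_o^1$. Exactly one of them is in $M$, and both tails have a leaving edge in $M$. Hence these two leaving edges have the same state. The same argument applies at $b_o^2$ and at $b_{o'}^0$.

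(ii) The difference $W-c(M)$ equals $Ld$ plus the number of wire edges outside $M$. Adding all wires to $M$ gives a factor $M'$. The routes and track wires of a violated test form disjoint cycles in $M'$. If its $i$th clause is false, no route joins $T_0,\dots,T_{i-1}$ to $T_i,\dots,T_r$. Its two long wires therefore lie on different cycles, and both cycles are odd.

Thus $M$ omits a wire edge from each of these two cycles. The omitted edges lie on track wires of this test or on return wires of its occurrences, so different tests contribute different edges. $\square$

### 4.3 Choosing the tests and the cyclic orders

Let $\varphi$ be a formula with $n$ variables and $m$ clauses, each clause on three distinct variables. By Håstad's theorem [9], it is NP-hard to distinguish satisfiable formulas of this form from those in which every assignment satisfies at most $0.9m$ clauses. Let $m_x\ge1$ be the number of clauses containing the variable $x$. Put
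$$h=10g,\qquad \nu=h(n+3),\qquad k=m\nu,$$
and let $r$ be the least integer with $0.95^r\le1/(200h^2)$. Then $r=O(\log g)$.

Give each variable $x$ a circle of $\nu m_x$ *slots*, so that there are $3k$ slots in total. Fill each of the $rk$ clause positions in the list of tests with a uniformly random clause of $\varphi$. Place each resulting occurrence in a uniformly random slot of its variable. All choices are independent. Order the occurrences of each variable around its circle, breaking ties within a slot arbitrarily.

A *schedule* labels each slot by $0$, $1$ or $*$ so that a $0$ is never adjacent to a $1$. It *accepts* a drawn clause if one of the three occurrences lies in a slot labeled $*$, or in a slot whose label makes its literal true. It accepts a test if it accepts all $r$ clauses.

**Proposition 11.** *Suppose that every assignment satisfies at most $0.9m$ clauses of $\varphi$. With probability at least $31/32$, the following holds for all integers $t$ with $k/h\le t\le k/20$: every schedule with at most $t$ stars accepts fewer than $t$ tests.*

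*Proof.* Fix $t$ and such a schedule. A drawn clause uses a given slot of $x$ with probability $(m_x/m)/(\nu m_x)=1/k$. Hence it meets a star with probability at most $t/k\le0.05$.

Replace the stars by zeros, and let $\pi_x$ be the fraction of slots of $x$ labeled $1$. Consider the random assignment that sets each $x$ to $1$ independently with probability $\pi_x$. The three variables of a clause are distinct. So the probability that the labels make a drawn clause true equals the expected fraction of clauses satisfied by this assignment, which is at most $0.9$.

It follows that the original schedule accepts a test with probability at most $q=0.95^r$. The tests are independent, so it accepts at least $t$ of them with probability at most
$$\binom kt q^t\le(\mathrm ehq)^t.$$

The set of stars can be chosen in at most $\sum_{j\le t}\binom{3k}{j}\le(3\mathrm eh)^t$ ways. The remaining slots form at most $n+t$ intervals or whole circles, and each of these has a constant label. Thus there are at most $2^n(6\mathrm eh)^t$ schedules.

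Since $6\mathrm e^2h^2q<1/4$ and $k/h\ge n+3$, the total failure probability is at most
$$\sum_{t\ge n+3}2^n4^{-t}<\frac1{32}.\qquad\square$$

### 4.4 Proof for Theorem 4

**Part (i).** Apply Construction EF with $L=80$ to the random list of Section 4.3. If $\varphi$ is satisfiable, then $\mathrm{OPT}=W$ by Proposition 9. Suppose instead that the conclusion of Proposition 11 holds. We claim that every even factor $M$ satisfies
$$W-c(M)\ge2k(1-1/h).\tag{4}$$

If $2d>k/20$, then $Ld>2k$, and (4) follows from (3). Otherwise put $t=\max\{2d,k/h\}$. This is an integer, and $t\le k/20$ because $h\ge30$.

Star every slot that contains a damaged occurrence. The occurrences in a maximal unstarred interval or circle are consecutive and undamaged. By Proposition 10(i) they have a common state. Use it as the label of the interval, or use $0$ if the interval contains no occurrence. This defines a schedule with at most $t$ stars.

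At most $2d$ tests contain a damaged occurrence, and fewer than $t\le2d+k/h$ tests are accepted. Every other test is violated. By (3),
$$W-c(M)\ge80d+2(k-4d-k/h),$$
which proves (4).

By (2), we have $W=k(2g-4+729r)$. Hence
$$1-\frac{\mathrm{OPT}}W\ \ge\ \frac{1-1/(10g)}{g-2+364.5\,r}\ >\ \frac1{g+400r}.$$
Choose $\kappa$ so that $400r\le\kappa\log g$ for all $g\ge3$. An algorithm with ratio $\alpha=1-1/(g+\kappa\log g)$ returns at least $\alpha W$ in the satisfiable case, and less than $\alpha W$ when (4) holds. It therefore decides Håstad's problem with error probability at most $1/3+1/32$, and $\mathrm{NP}\subseteq\mathrm{BPP}$ follows.

**Part (ii).** We use the standard amplification, by expander walks [1], of the gap problem for formulas with bounded occurrences [7]. It gives, for every $\eta>0$, constants $r$ and $D$ with the following property. For lists of tests in which each variable has at most $D$ occurrences, it is NP-hard to distinguish satisfiable lists from those in which no assignment satisfies more than $\eta k$ tests.

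Take $\eta=\varepsilon/2$, $L=4D$ and arbitrary cyclic orders. In the satisfiable case, $\mathrm{OPT}=W$.

In the other case, let $M$ be an even factor. At most $2d$ variables have a damaged occurrence, and they appear in at most $2dD$ tests. Every other variable has a single state, so at least $k-2dD-\eta k$ tests are violated. By (3), $W-c(M)\ge2(1-\eta)k$. Consequently,
$$1-\frac{\mathrm{OPT}}W\ge\frac{1-\varepsilon/2}{g+4.5\,r(L+1)}.$$
As $r$ and $L$ do not depend on $g$, this exceeds $(1-\varepsilon)/g$ for all large $g$. $\square$

**Remark 12.** Adding all missing reverse edges with weight zero does not change OPT, and every odd cycle still traverses a long wire. Hence Theorem 4, with degrees at most three and the additional weight zero, also holds when every edge has a reverse and only the weights violate symmetry.

## 5 Copies of a fixed digraph

### 5.1 A gadget in every violating digraph

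Let $(H,w)$ be as in Theorem 5. Take a shortest odd cycle $C$ that is not symmetric, and let $U$ be its vertex set. For $s,t\in U$, let $F(s,t)$ be the maximum $w$-weight of an even factor $M$ with $\partial^-M=U-s$ and $\partial^+M=U-t$.

**Proposition 13.** *There are $u\ne u'$ and $v\ne v'$ in $U$ such that*
$$F(u,v)+F(u',v')>F(u,v')+F(u',v).\tag{5}$$

*Proof.* Suppose not. Exchanging the roles of $v$ and $v'$ shows that the two sides of (5) are always equal. Deleting single edges from $C$ gives a finite entry in every row and column of $F$. The equalities then force all entries to be finite.

Consider $\omega$ and $\omega_0$ for the subgraph induced by $U$. By the choice of $C$, an admissible factor that is not even is a cycle through all of $U$. Hence $\omega_0=\omega$ except at $B_0=U^-$, where $\omega_0(B_0)=-\infty$ because $|U|$ is odd. The *neighbors* of $B_0$ are the sets $B_0-s^-+t^+$, and they have the finite values $F(s,t)$. We show that $\omega_0$ is a valuated matroid, contradicting Proposition 8.

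First we check base exchange for the sets of finite value. Let $B,B'$ be two such sets with $|B\setminus B'|\ge2$, and let $b\in B\setminus B'$. Proposition 7 gives $b'\in B'\setminus B$ with $\omega(B-b+b')$ finite. If $B-b+b'\neq B_0$, we are done. Otherwise choose another $b''\in B'\setminus B$. Then $B-b+b''$ is a neighbor of $B_0$ and has finite value.

Next we check (1) when $|B\setminus B'|=2$. If no exchange between $B$ and $B'$ produces $B_0$, the inequality is inherited from $\omega$. Otherwise $B=B_0-s_1^-+t_1^+$ and $B'=B_0-s_2^-+t_2^+$ are neighbors of $B_0$. The exchange avoiding $B_0$ then has total value $F(s_1,t_2)+F(s_2,t_1)$, which equals $\omega_0(B)+\omega_0(B')$. The local exchange theorem completes the proof. $\square$

### 5.2 Expressing three matroids

By (5), we can choose real numbers $\tau,\alpha,\beta$ such that
$$F(u,v)=\tau,\quad F(u',v')=\tau+\alpha+\beta,\quad F(u',v)<\tau+\alpha,\quad F(u,v')<\tau+\beta.\tag{6}$$
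Put $\Gamma=w(E(H))+|\tau|+|\alpha|+|\beta|$, and let $K>4\Gamma$. A subscript $i$ refers to the $i$th copy of $H$.

Let $\mathbf N_1,\mathbf N_2,\mathbf N_3$ be matroids of rank $\ell$ on $\{1,\dots,k\}$. In both $\mathbf M^+$ and $\mathbf M^-$, make every vertex outside $\bigcup_iU_i$ a loop. On $\bigcup_iU_i$, define them as follows.

- $\mathbf M^-$ is the direct sum of $\mathbf N_1$ on the vertices $u_i$, the dual of $\mathbf N_2$ on the vertices $u'_i$, and the free matroid on the rest.
- $\mathbf M^+$ is the direct sum of $\mathbf N_3$ on the vertices $v_i$, the uniform matroid of rank $k-\ell$ on the vertices $v'_i$, and the free matroid on the rest.

Both have rank $k(|U|-1)$. Put
$$\Theta=Kk(|U|-1)+k\tau+\ell(\alpha+\beta).$$

**Proposition 14.** *We have $\mathrm{OPT}\ge\Theta$ if and only if $\mathbf N_1,\mathbf N_2,\mathbf N_3$ have a common base.*

*Proof.* Given a common base $A$, use a factor attaining $F(u',v')$ in each copy $i\in A$, and one attaining $F(u,v)$ in every other copy. Their union is an independent even factor of weight $\Theta$.

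Conversely, let $M$ be an independent even factor with $|M|=k(|U|-1)-j$, and let $M_i$ be its part in copy $i$. Put
$$A^-=\{i\mid u_i\in\partial^-M\},\qquad A^+=\{i\mid v_i\in\partial^+M\}.$$
Each of $\partial^\pm M$ is $j$ elements short of a base. Hence it misses at most $j$ elements of the free summand, and $\ell-j\le|A^\pm|\le\ell$. Since $|U|$ is odd, $|M_i|\le|U|-1$ for every $i$, with strict inequality for at most $j$ copies.

Call copy $i$ *regular* if $\partial^-M_i$ is $U_i-u_i$ or $U_i-u_i'$, and $\partial^+M_i$ is $U_i-v_i$ or $U_i-v_i'$. By the preceding paragraph, at most $3j$ copies are not regular. For a regular copy, (6) gives
$$w(M_i)\le\tau+\alpha\,[i\in A^-]+\beta\,[i\in A^+],\tag{7}$$
where brackets denote indicators. The inequality is strict if $i$ lies in exactly one of $A^-$ and $A^+$. For any other copy, (7) fails by at most $\Gamma$. Summing over the copies, we obtain
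$$c_k(M)\le\Theta-j(K-4\Gamma).$$

Thus $c_k(M)\ge\Theta$ forces $j=0$ and equality in (7) for all $i$, so $A^-=A^+$. This set is a base of $\mathbf N_1$ and of $\mathbf N_3$. Its complement $\{i\mid u'_i\in\partial^-M\}$ is a base of the dual of $\mathbf N_2$. $\square$

### 5.3 Proof for Theorem 5

Three-dimensional matching asks for a common base of three partition matroids. For these, $\mathbf M^\pm$ are partition matroids as well, so Proposition 14 proves (ii).

For (i) we follow [5]. By making the vertices of surplus copies loops, we may assume that $k=q^2$ with $q$ large. View $\{1,\dots,k\}$ as a $q\times q$ grid. By the pigeonhole principle, for some choice of row and column sums, the family $\mathcal S$ of subsets with these sums satisfies
$$|\mathcal S|\ge2^k/(q+1)^{2q}.$$
It is the family of common bases of two partition matroids $\mathbf N_1,\mathbf N_2$, say of rank $\ell$.

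Distinct members of $\mathcal S$ differ in at least four cells. Hence, for every $\mathcal T\subseteq\mathcal S$, the $\ell$-sets outside $\mathcal T$ are the bases of a sparse paving matroid $\mathbf N_3$. By Proposition 14, $\mathrm{OPT}<\Theta$ for $\mathcal T=\mathcal S$, whereas $\mathrm{OPT}\ge\Theta$ for $\mathcal T=\mathcal S\setminus\{S\}$ with any $S\in\mathcal S$. The two instances answer differently only on sets $X$ with $\{i\mid v_i\in X\}=S$.

Suppose that an algorithm makes at most $T$ independence tests on the first instance. For some $S$, it queries such a set $X$ with probability at most $T/|\mathcal S|$. Being correct on both instances with probability $2/3$ requires $T\ge|\mathcal S|/3$. $\square$

**Remark 15.** The constant $K$ cannot be omitted. Take the complete digraph on three vertices, with weight $10$ on one pair of opposite edges and weights $1,1,1,2$ on the other four. It is not odd-cycle-symmetric. However, replacing a triangle by the heavy cycle of length two always improves an independent factor, so weighted matroid intersection solves the WIEFP on its disjoint copies.

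## 6 The integrality gap

### 6.1 Free matroids

In this subsection, weights may be negative. Let $\mu(c)\ge0$ be the maximum weight of an admissible factor, and call an admissible factor *optimal* if it attains $\mu(c)$. List the inequalities
$$x(\delta^+v)\le1,\quad x(\delta^-v)\le1\quad(v\in V),\qquad x(E[U])\le|U|-1\quad(U\in\mathcal U)$$
as $x(E_j)\le b_j$, and let $Q$ be the set of their nonnegative solutions.

**Proposition 16.** *If $c$ has a positive entry, then there is an index $j$ such that $|M\cap E_j|\ge b_j$ for all optimal $M$.*

*Proof.* By Proposition 7, the sets $B(M)$ with $M$ optimal are the bases of a matroid $\mathbf N$. Assume that no degree inequality has the required property. Then no $v^+$ is a loop of $\mathbf N$, and no $v^-$ is a coloop. Therefore:

$(*)$ For every $v\in V$, each independent subset of $V^+$ extends to a base avoiding $v^-$.

Let $e=uv$ have positive weight. If $\{u^+,v^+\}$ were independent, $(*)$ would give an optimal $M$ in which $v$ is isolated and no edge leaves $u$. Then $M+e$ would be admissible and heavier. Hence $u^+$ and $v^+$ are parallel in $\mathbf N$.

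By $(*)$, there is also an optimal $M$ with $u\notin\partial^+M$ and $v\notin\partial^-M$. The heavier factor $M+e$ must contain a symmetric odd cycle $C$ through $e$. The factor $(M\setminus C)\cup(\bar C-\bar e)$ is admissible and has weight $c(M)+c(e)-c(\bar e)$. Thus $c(\bar e)\ge c(e)$, and the same argument applied to $\bar e$ gives equality. In particular, every odd cycle of positive edges is symmetric.

Let $U$ be the vertex set of a nontrivial connected component of the positive edges. The elements of $U^+$ are pairwise parallel. Deleting the nonpositive edges from an optimal factor keeps it optimal, and in the resulting factor at most one vertex of $U$ has no leaving edge. Hence $|M\cap E[U]|\ge|U|-1$ for every optimal $M$.

It remains to show that $U\in\mathcal U$. Fix $u\in U$. By $(*)$, some optimal factor consisting of positive edges leaves $u$ isolated. Every vertex of $U-u$ then has an edge of this factor leading into $U-u$, so $U-u$ is covered by cycles. These cycles are even by admissibility. Thus $|U|$ is odd and at least three. $\square$

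**Proposition 17.** *For all $c\in\mathbf R^E$ and $x\in Q$, we have $c\cdot x\le\mu(c)$.*

*Proof.* For $\lambda\ge0$, put $c^\lambda=c-\sum_j\lambda_j\chi_{E_j}$, where $\chi$ denotes a characteristic vector. A cycle and its reverse meet each $E_j$ in equally many edges, so $c^\lambda$ and $c$ have the same admissible factors. The set
$$\Lambda=\{\lambda\ge0\mid\mu(c^\lambda)+\lambda\cdot b\le\mu(c)\}$$
contains $0$. It is compact because $\mu\ge0$ and all $b_j$ are positive. Choose $\lambda\in\Lambda$ maximizing $\lambda\cdot b$.

Suppose that $c^\lambda$ has a positive entry, and take $j$ from Proposition 16 for $c^\lambda$. Increasing $\lambda_j$ by a sufficiently small $\epsilon>0$ decreases $\mu(c^\lambda)$ by at least $\epsilon b_j$, which contradicts the choice of $\lambda$. Hence $c^\lambda\le0$, and
$$c\cdot x\le\sum_j\lambda_jx(E_j)\le\lambda\cdot b\le\mu(c).\qquad\square$$

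### 6.2 Proof for Theorem 6

Let $M^*$ be an independent admissible factor of maximum weight. We use the M$^\natural$-concave intersection theorem [15, Theorem 8.17]: if a point maximizes the sum of two M$^\natural$-concave functions $f_1,f_2$, then it maximizes both $f_1-p$ and $f_2+p$ for some linear function $p$.

Take $f_1=\omega$. Let $f_2$ be zero on the generalized matroid
$$\{(V\setminus X)^+\cup Y^-\mid X\in\mathcal I^+,\ Y\in\mathcal I^-\}$$
and $-\infty$ elsewhere. We obtain $p^+,p^-\in\mathbf R^V$ with two properties:

- $\partial^\pm M^*$ maximizes $p^\pm$ over $\mathcal I^\pm$;
- $M^*$ is an admissible factor of maximum weight for $\tilde c(uv)=c(uv)-p^+(u)-p^-(v)$.

Here $\tilde c$ and $c$ have the same admissible factors.

Let $x$ be feasible for (P). Then $x\in Q$, and the vectors $(x(\delta^\pm v))_{v\in V}$ lie in the independent set polytopes of $\mathbf M^\pm$. By Proposition 17,
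$$
\begin{aligned}
c\cdot x&=\tilde c\cdot x+\sum_vp^+(v)\,x(\delta^+v)+\sum_vp^-(v)\,x(\delta^-v)\\
&\le\tilde c(M^*)+p^+(\partial^+M^*)+p^-(\partial^-M^*)=c(M^*).
\end{aligned}
$$
Thus $\mathrm{LP}\le c(M^*)$. By $g$-symmetry, every odd cycle of $M^*$ has at least $g$ edges. Deleting a lightest edge from each leaves an independent even factor of weight at least $(1-1/g)\,\mathrm{LP}$. The inequality $\mathrm{OPT}\le\mathrm{LP}$ holds because (P) is a relaxation.

For tightness, take two disjoint cycles $\{e_1,\dots,e_g\}$ and $\{e'_1,\dots,e'_g\}$ with unit weights and indices modulo $g$. Let $\mathbf M^+$ allow at most one of the tails of $e_i$ and $e'_i$. Let $\mathbf M^-$ allow at most one of the heads of $e'_i$ and $e_{i+1}$. Both are partition matroids of rank $g$.

An independent factor with $g$ edges contains $e_i$ if and only if it contains $e_{i+1}$, so it is one of the two odd cycles. Hence $\mathrm{OPT}=g-1$. The vector $x\equiv1/2$ is the average of these two independent factors, and it satisfies $x(E[U])\le|U|/2\le|U|-1$ for $U\in\mathcal U$. It is therefore feasible for (P), and $\mathrm{LP}=g$. $\square$
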